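\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Exact Scaling Exponents of Wide Two-Layer Error-Function Networks:\\ A Transition in the Initialization Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On Gaussian data with covariance eigenvalues $\lambda_k\asymp k^{-1-\beta}$, a linear student learns a random teacher with scaling exponent $\beta/(1+\beta)$. Worschech and Rosenow found the same exponent in the late phase of two-layer error-function networks of fixed width. We determine the exponent of this model when student and teacher are wide. We treat one-pass stochastic gradient descent from random initialization, with a polylogarithmically small learning rate and a width at least cubic in the training time, which places the student in the lazy regime. If the initial student weights are $\sigma\le1$ times as large as the teacher weights, the exponent is
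\[
\min\Big\{\frac{\beta}{1+\beta},\ \frac2\pi\arccos(1-\sigma^2)\Big\}.
\]
The network therefore inherits the exponent of the data exactly when $\sigma$ reaches a critical value. Below it, the exponent does not depend on the spectrum. For $\sigma<1$ the second exponent also governs Gaussian data of any fixed dimension, including white noise. More generally, we find the joint scaling law in training time and teacher width, for teachers whose width is any power of the time. The proof identifies the arccosine as the radius of a complex neighborhood of hyperbolic space.
\end{abstract}

\section{Introduction}

The test error of large networks often falls as a power of the training time \cite{kaplan}, and a theory of this phenomenon should predict the exponent from the data and the network. Solvable models show that the exponent is fixed by the spectrum of the features and by the expansion of the target in their eigenbasis \cite{bahri,bp,lin,maloney}. For a linear network, both can be read off from the inputs. For a non-linear network they are usually postulated. This leaves open whether the power law of the \emph{inputs} is the one that appears in the learning curve.

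Worschech and Rosenow \cite{wr} posed this question in a model with no such postulate. A soft committee machine with error-function activation learns a random teacher of the same type from Gaussian data with eigenvalues $k^{-1-\beta}$. By linearizing around perfect learning, and by simulation, they found the exponent $\beta/(1+\beta)$ of the linear network. The scale $\sigma$ of the initial student weights plays no role in this exponent.

\medskip\noindent\textbf{Scope of Study}. We analyze the same model from random initialization, in the limit where the width grows polynomially with the training time. The student then stays in the lazy regime \cite{jacot,chizat}. Our results thus complement the fixed-width, feature-learning analysis of \cite{wr} and do not contradict it. They hold with probability tending to one, and determine the error up to a subpolynomial factor.

\medskip\noindent\textbf{Weak Directions vs.\ Sharp Units}. Two things are slow to learn. The first is an input direction of small variance, as in the linear theory. The second is a teacher unit with an unusually large weight, whose output changes more abruptly than that of the student's units. Such units are exponentially rare in the squared weight, but they take exponentially long to fit. The balance of these two exponentials is a second power law, which needs no power law in the data. Our main \textbf{contributions}, in the regime just described, are:
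\begin{itemize}
\item For student and teacher of equal width, we find the exact exponent and the critical initialization scale $\sigma_c^2=1-\cos\frac{\pi\beta}{2(1+\beta)}$. Below $\sigma_c$ the exponent is $\frac2\pi\arccos(1-\sigma^2)$ (Theorem~\ref{thm:time}).
\item We show that for $\sigma<1$ this exponent holds for every Gaussian input distribution of fixed dimension, where a linear network converges exponentially (Theorem~\ref{thm:time}).
\item We find the joint law in time and teacher width. Below $\sigma_c$ it has three regimes. The exponent of the data returns in the last one, with a prefactor that is a power of the teacher width (Theorem~\ref{thm:joint}).
\end{itemize}

\section{Related work}

\textbf{Scaling Laws for Linear Models and Kernels}. Learning curves of one-pass stochastic gradient descent (SGD) are known when power laws are assumed for the feature spectrum and the target \cite{berthier,bp,lin}. The feature-learning model of \cite{bap} also takes these exponents as given. In fixed dimension they have been derived from the finite smoothness of the kernel and the target \cite{spigler,vy}. That mechanism is absent here, since all our functions are analytic. A mismatch between teacher and student kernels is known to slow down learning \cite{sollich}. For translation-invariant kernels on a torus it can be computed in the common Fourier basis. No such basis is available for our kernels.

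\medskip\noindent\textbf{Non-linear Models with Power-Law Inputs}. Wortsman and Loureiro \cite{wl} obtain the spectra of polynomial inner-product kernels, and risk asymptotics for a Hermite kernel when the input spectrum is not summable. Paquette, Xiao and Zhu \cite{pxz} prove that polynomial random features inherit the spectral exponent of the data. They list non-polynomial activations and the test error as open problems. Braun et al.\ \cite{braun} derive scaling laws for gradient flow on a single quadratic neuron. We obtain matching upper and lower exponents for the test error of a network with a non-polynomial activation, and find that inheritance can fail for the test error.

\medskip\noindent\textbf{Complex-Analytic Approach}. The link between approximation rates and extremal plurisubharmonic functions is the theory of Bernstein, Walsh, Siciak and Zakharyuta. Lemma~\ref{lem:head} follows the known $\bar\partial$ proof of such results \cite{levenberg}, with the dependence on the dimension made explicit. The function in Lemma~\ref{lem:psh} is, up to a factor, the Grauert tube radius of hyperbolic space \cite{gs,ls}. Weighted Taylor expansions in infinitely many variables are used in \cite{cds}. The comparison argument in Appendix~\ref{app:sgd} is of a standard kind for lazy training \cite{jt}.

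\section{Setup}\label{sec:setup}

\textbf{Dataset}. Inputs are independent draws from $\mu=\mathcal N(0,\Sigma)$, where $\Sigma=\operatorname{diag}(\lambda_k)$, the $\lambda_k$ are positive and non-increasing, and $\sum_k\lambda_k=1$. We consider two cases.
\begin{itemize}
\item[(P)] \emph{Power law.} There are infinitely many eigenvalues, $\lambda_k\asymp k^{-1-\beta}$ with $\beta>0$. We put $\chi=\beta/(1+\beta)$.
\item[(F)] \emph{Fixed dimension.} There are $N\ge1$ arbitrary eigenvalues. We put $\chi=1$.
\end{itemize}
In the notation of \cite{wr}, our input is $x=\boldsymbol\xi/\sqrt N$, and (P) contains the limit $L=N\to\infty$.

\medskip\noindent\textbf{Student-Teacher Setup}. Let $g(y)=\operatorname{erf}(y/\sqrt2)$ and $g_B(x)=g(B\cdot x)$. Teacher and student are the soft committee machines \cite{saad}
\[
\zeta=\frac1{\sqrt M}\sum_{n=1}^Mg_{B_n},\qquad f_J=\frac1{\sqrt K}\sum_{i=1}^Kg_{J_i}.
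\]
The entries of the $B_n$ are $\mathcal N(0,1)$, those of the initial $J_i(0)$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$ fixed, and all are independent. The series $B\cdot x$ converge almost surely. For $K=M$ this is the model of \cite{wr}, with $\sigma=\sigma_J$ and the teacher normalized as in their appendix.

\medskip\noindent\textbf{Dynamical Equations}. Each step uses a fresh input $x_t$:
\begin{equation}\label{eq:sgd}
J(t+1)=J(t)-\eta\,r_t(x_t)\,\nabla_Jf_{J(t)}(x_t),\qquad r_t=f_{J(t)}-\zeta .
\end{equation}
The generalization error is $\epsilon_g(t)=\frac12\|r_t\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mu)$. After $T$ steps the \emph{training time} is $\tau=\eta T$. All limits are taken along sequences with
\begin{equation}\label{eq:regime}
\tau\to\infty,\qquad \eta\le(\log T)^{-3},\qquad K\ge\tau^3 ,
\end{equation}
and $T\ge3$. The learning rate may be arbitrarily small. With $\eta=(\log T)^{-3}$, exponents in $\tau$ are also exponents in the number of examples. We write $Y=\tau^{-\gamma+o(1)}$ \emph{in probability} if $\log Y/\log\tau\to-\gamma$ in probability, jointly over teacher, initialization and examples. Constants $c,C$ do not depend on $\tau,T,\eta,K,M$.

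\medskip\noindent\textbf{From Weights to Functions}. The tangent kernel at initialization is a Gaussian integral (cf.\ \cite{williams}):
\begin{equation}\label{eq:kernel}
\Theta(x,\tilde x)=x\cdot\tilde x\ \E\big[g'(J\cdot x)g'(J\cdot\tilde x)\big]
=\frac2{\pi\sigma^2}\frac{z\cdot\tilde z}{\sqrt{1-(z\cdot\tilde z)^2}},\qquad z=\frac{\sigma x}{\sqrt{1+\sigma^2|x|^2}} .
\end{equation}
We also write $\Theta$ for its integral operator on $L^2(\mu)$, and $\cH$ for its reproducing kernel Hilbert space. The \emph{cost} of a function $f$ at time $\tau$ is the quadratic form
\begin{equation}\label{eq:cost}
\cE_\tau(f)=\langle f,(1+\tau\Theta)^{-1}f\rangle=\min_{h\in\cH}\Big\{\|f-h\|^2+\frac1\tau\|h\|_\cH^2\Big\}.
\end{equation}

\section{Linear activation function}

We recall the baseline. For $g(y)=y$ and $\eta\to0$, the mean error is \cite{wr}
\[
\E\,\epsilon_g=\frac{1+\sigma^2}2\sum_k\lambda_ke^{-2\lambda_k\tau}.
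\]
It is of order $\tau^{-\chi}$ in case (P) and exponentially small in case (F). It does not depend on $K$ or $M$, and $\sigma$ enters only through the prefactor.

\section{Non-linear activation function}

\subsection{Scaling with time}

Define $\theta(\sigma)=\frac2\pi\arccos(1-\sigma^2)$ for $\sigma\le1$, and $\theta(\sigma)=1$ for $\sigma\ge1$.

\begin{theorem}\label{thm:time}
Let $K=M$ and assume \eqref{eq:regime}. In case (P), for every $\sigma>0$,
\[
\epsilon_g(T)=\tau^{-\min\{\beta/(1+\beta),\ \theta(\sigma)\}+o(1)}\quad\text{in probability}.
\]
In case (F), for every $\sigma<1$, we have $\epsilon_g(T)=\tau^{-\theta(\sigma)+o(1)}$ in probability.
\end{theorem}

The two exponents cross at
\[
\sigma_c^2=1-\cos(\pi\chi/2).
\]
For $\beta=1$ this gives $\sigma_c\approx0.54$. For $\beta=0.3$, the value estimated for CIFAR-5m in \cite{wr}, it gives $\sigma_c\approx0.25$. For small $\sigma$ we have $\theta(\sigma)\sim2\sqrt2\,\sigma/\pi$, so that $\sigma=0.01$ leads to an exponent of about $0.009$ for both spectra.

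\subsection{Scaling with teacher width}

Theorem~\ref{thm:time} is a special case of a law in two variables. Put
\[
\kappa(s)=\frac{1-\cos(\pi s/2)}{\sigma^2},\qquad 0\le s\le1 .
\]
This function is increasing and strictly convex, and $\kappa(\theta(\sigma))=1$ if $\sigma\le1$.

\begin{theorem}\label{thm:joint}
Assume \eqref{eq:regime} and $\log M/\log\tau\to a\in(0,\infty]$. In case (F), assume also that $\sigma<1$ and $a>2\sigma^2/\pi$. Then $\epsilon_g(T)=\tau^{-\gamma+o(1)}$ in probability, where, with $\infty\cdot0=0$,
\begin{equation}\label{eq:gamma}
\gamma=\gamma(a)=\max_{0\le s\le\chi}\big\{s-a\,(\kappa(s)-1)_+\big\}.
\end{equation}
\end{theorem}

If $\sigma\ge\sigma_c$, then $\kappa\le1$ on $[0,\chi]$, and $\gamma=\chi$ for every $a$. If $\sigma<\sigma_c$, put
\[
a_1=\frac1{\kappa'(\theta)}=\frac{2\sigma}{\pi\sqrt{2-\sigma^2}},\qquad
a_2=\frac1{\kappa'(\chi)}=\frac{2\sigma^2}{\pi\sin(\pi\chi/2)}<a_1 .
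\]
The function in \eqref{eq:gamma} has slope $1$ for $s<\theta$ and slope $1-a\kappa'(s)$ for $s>\theta$. In case (P), up to factors $\tau^{o(1)}$, we obtain
\begin{equation}\label{eq:three}
\epsilon_g\approx
\begin{cases}
\tau^{-\theta(\sigma)}, & \tau\le M^{1/a_1},\\[3pt]
M^{\kappa(s)-1}\,\tau^{-s}\quad\text{with }\ \sin\dfrac{\pi s}2=\dfrac{2\sigma^2\log\tau}{\pi\log M}, & M^{1/a_1}\le\tau\le M^{1/a_2},\\[7pt]
M^{\sigma_c^2/\sigma^2-1}\,\tau^{-\beta/(1+\beta)}, & M^{1/a_2}\le\tau\le M^{O(1)}.
\end{cases}
\end{equation}
The same computation applies in case (F) for $a>a_2$. Theorem~\ref{thm:time} follows by passing to subsequences, since $K=M$ forces $a\ge3>a_1$.

The first regime is long when $\sigma$ is small. For $\sigma=0.01$ it lasts until $\tau\approx M^{222}$, provided that the student is wide enough for \eqref{eq:regime}.

\subsection{Cost of a single teacher unit}

The core of the proof is a pair of matching bounds for one unit.

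\begin{proposition}\label{prop:upper}
There is an integer $d=o(\log\tau)$, depending only on $\tau$ and $\Sigma$, with the following property. Fix $0<s<\chi$ and $\eps,\varsigma>0$. Let $B=(b,B')$, where $b\in\R^d$ is deterministic and the remaining entries $B'$ are independent $\mathcal N(0,\varsigma^2)$. For large $\tau$, uniformly in $b$,
\[
\E\,\cE_\tau(g_B)\le\tau^{-s+\eps}\exp\big(\tfrac12(\kappa(s)+\eps)|b|^2\big).
\]
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $\psi(u)=\max_{0\le s\le\chi}\{s-u\kappa(s)\}$. Fix $\eps>0$ and $u>0$, with $u>2\sigma^2/\pi$ in case (F). If $B$ has independent $\mathcal N(0,1)$ entries, then for large $\tau$
\[
\PP\big(\cE_\tau(g_B)\ge\tau^{-\psi(u)-\eps}\big)\ge\tau^{-u-\eps}.
\]
\end{proposition}

Thus the units with $|b|^2\approx2u\log\tau$ form a fraction $\tau^{-u}$ of the teacher and cost about $\tau^{-\psi(u)}$ each. They are present only if $u\le a$. Since $s+u-u\kappa(s)$ is concave in $s$ and linear in $u$, the minimax theorem gives
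\begin{equation}\label{eq:minimax}
\inf_{0<u<a}\{u+\psi(u)\}=\gamma(a).
\end{equation}
In the first regime of \eqref{eq:three} the optimum is $u=a_1$. In the other two it is $u=a$, so the sharpest units of the teacher dominate. This is the freezing mechanism of the random energy model \cite{derrida}.

\begin{proposition}\label{prop:total}
Under the assumptions of Theorem~\ref{thm:joint} on $M$ and $\sigma$, and for arbitrary $K$, we have $\cE_\tau(r_0)=\tau^{-\gamma(a)+o(1)}$ in probability as $\tau\to\infty$.
\end{proposition}

Appendix~\ref{app:geometry} explains the origin of $\kappa$. Functions in $\cH$ extend to a complex domain with a natural height function, which runs from $0$ on the real inputs to $1$ at the boundary. A function that stays bounded up to height $s<\chi$ can be learned with exponent $s$. At that height, the squared modulus of a unit is at most of order $e^{\kappa(s)|b|^2/2}$. The three propositions are proved in Appendices~\ref{app:upper}--\ref{app:total}, and Appendix~\ref{app:sgd} deduces Theorem~\ref{thm:joint}.

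\section{Conclusion}

In wide error-function networks in the lazy regime, the data spectrum only sets an upper limit on the scaling exponent. For student and teacher of equal width, this limit is attained if and only if $\sigma\ge\sigma_c$. Otherwise the learning curve is governed by rare sharp teacher units, and its exponent is a function of $\sigma$ alone. A measured scaling exponent therefore need not reflect any power law in the data.

We have not determined the factor $\tau^{o(1)}$, which may be large at practical times, and we have not treated constant learning rates. The main open problem is to follow the network beyond $\tau=K^{1/3}$ and into the feature-learning regime. For $\sigma<\sigma_c$, the late-time prediction of \cite{wr} together with Theorem~\ref{thm:time} implies that the exponent must increase along the way.

\appendix

\section{Complex geometry of the kernel}\label{app:geometry}

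For complex vectors, $z\cdot w=\sum_kz_kw_k$ is bilinear and $|z|$ is the Hermitian norm. Square roots are principal.

We have $y/\sqrt{1-y^2}=\sum_{k\text{ odd}}b_ky^k$ with $1/k\le b_k\le1$. By \eqref{eq:kernel}, $\cH$ therefore consists of the functions
\begin{equation}\label{eq:rkhs}
h=\sum_{k\text{ odd}}a_k\cdot z^{\otimes k},\qquad \|h\|_\cH^2=\frac{\pi\sigma^2}2\sum_k\frac{|a_k|^2}{b_k}<\infty ,
\end{equation}
with symmetric tensors $a_k$. We may allow complex $a_k$ in \eqref{eq:cost}, since taking real parts lowers both terms. By Cauchy--Schwarz, $h$ is holomorphic on the complex unit ball, and
\begin{equation}\label{eq:eval}
|h(z)|^2\le C\|h\|_\cH^2/(1-|z|^2).
\end{equation}

For a complex vector $X$ put $\mathsf c(X)=|1+X\cdot X|-|X|^2\le1$. For $|z|<1$ put $X(z)=z/\sqrt{1-z\cdot z}$, which equals $\sigma x$ on real inputs. Then
\[
\mathsf c(X(z))=\frac{1-|z|^2}{|1-z\cdot z|}\in(0,1],
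\]
and we define the \emph{height} $U(z)=\frac2\pi\arccos\mathsf c(X(z))\in[0,1)$. It vanishes at real points.

\begin{lemma}\label{lem:psh}
$U$ is plurisubharmonic on the unit ball of $\C^d$.
\end{lemma}

\begin{proof}
Let $[\cdot,\cdot]$ be the bilinear Minkowski form of signature $(+,-,\dots,-)$ on $\C^{1+d}$. Write $Y=(1,z)/\sqrt{1-z\cdot z}=P+iV$ with $P,V$ real, and let $r=\pi U(z)/4$. From $[Y,Y]=1$ and $[Y,\bar Y]=\cos2r$ we get
\[
[P,P]=\cos^2r,\qquad[V,V]=-\sin^2r,\qquad[P,V]=0 .
\]
Also $P_0>0$. So there is an orthochronous Lorentz transformation that takes $P$ to $(\cos r,0)$ and $V$ to $(0,v\sin r)$, with $|v|=1$. It permutes the forward null rays. Hence, as $e$ ranges over the real unit sphere, $[Y,(1,e)]$ is a positive multiple of $\cos r-i(v\cdot e')\sin r$, where $e'$ also ranges over the whole sphere. Therefore
\[
r=\max_{|e|=1}\ \arg\frac{1-z\cdot e}{\sqrt{1-z\cdot z}} .
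\]
Each quotient is holomorphic with positive real part, so its argument is pluriharmonic. A continuous supremum of pluriharmonic functions is plurisubharmonic.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $X\in\C^n$ with $\mathsf c(X)\ge0$. There is a real unit vector $e$ such that for all $B\in\R^n$
\[
|g(B\cdot X)|^2\le4\exp\big(\tfrac12(1-\mathsf c(X))(B\cdot e)^2\big).
\]
\end{lemma}

\begin{proof}
For $\Re w\ge0$ we have $1-g(w)=\sqrt{2/\pi}\,e^{-w^2/2}\int_0^\infty e^{-t^2/2-wt}dt$. Since $g$ is odd, it follows that $|g(w)|^2\le2+2e^{-\Re w^2}$ for all $w$.

Write $X=P+iV$. Then $-\Re(B\cdot X)^2=B^\top(VV^\top-PP^\top)B$. This matrix has at most one positive eigenvalue $\nu$, given by
\[
2\nu=-\Re X\cdot X+\sqrt{|X|^4-(\Im X\cdot X)^2}.
\]
It suffices to show that $2\nu\le1-\mathsf c$. Let $1+X\cdot X=p+iq$ have modulus $R$, so that $|X|^2=R-\mathsf c\ge0$. Squaring $|X|^2\ge|X\cdot X|$ gives $2p\ge1+2\mathsf cR-\mathsf c^2\ge1+\mathsf c^2\ge2\mathsf c$. Hence
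\[
2\nu=1-p+\sqrt{p^2-2\mathsf cR+\mathsf c^2}\le1-p+(p-\mathsf c)=1-\mathsf c .\qedhere
\]
\end{proof}

\section{Upper bound for a single unit}\label{app:upper}

\subsection{Leading directions}

In this appendix $|\cdot|$ also denotes the norm of a separable Hilbert space in which functions take their values.

\begin{lemma}\label{lem:head}
Fix $0<s<s'<1$. Let $n$ be large, $d\ge1$, $0\le m\le n$ and $\varrho=1-2n^{-3}$. There is a linear map $\mathcal T_m$ that takes bounded holomorphic Hilbert-valued functions $F$ on $\{U<s'\}\subset\C^d$ to holomorphic functions on $\{|z|<\varrho\}$, such that for $|z|<\varrho$
\begin{align*}
|\mathcal T_mF(z)|&\le n^{Cd}e^{(1-s)m}\sup|F|,\\
|\mathcal T_mF(z)-F(z)|&\le n^{Cd}e^{-sm}\sup|F|\qquad\text{if $z$ is real.}
\end{align*}
The constant $C$ and the threshold for $n$ depend only on $s$ and $s'$.
\end{lemma}

\begin{proof}
We use H\"ormander's theorem \cite[Theorem 4.4.2]{hormander}. If $\Omega\subset\C^d$ is pseudoconvex, $\varphi$ is plurisubharmonic, and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form in $L^2(e^{-\varphi})$, then $\bar\partial v=\alpha$ has a solution with
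\[
\int_\Omega|v|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\Omega|\alpha|^2e^{-\varphi}.
\]
The solution of least norm is linear in $\alpha$. Applying it coordinate by coordinate extends the statement to Hilbert-valued forms.

Let $\sup|F|=1$, and let $\Omega$ be the ball of radius $1-n^{-3}$. On $\Omega$ the smooth function $\mathsf c(X(z))$ has gradient at most $Cn^3$. Let $\phi$ be a fixed smooth function of $\mathsf c$, with values in $[0,1]$, that equals $1$ where $U\le s$ and $0$ where $U\ge(s+s')/2$. Take $\alpha=F\bar\partial\phi$ and $\varphi=2mU$, as Lemma~\ref{lem:psh} allows. Since $\alpha$ is supported where $U\ge s$,
\[
\int_\Omega|v|^2e^{-2mU}\le Cn^6e^{-2sm}\operatorname{vol}\Omega .
\]
The function $\mathcal T_mF=\phi F-v$ is holomorphic on $\Omega$. We apply the sub-mean value inequality on the ball of radius $n^{-6}$ around $z$, whose volume is at least $n^{-12d}\operatorname{vol}\Omega$. With $U\le1$, this gives the first bound. If $z$ is real, then $U\le Cn^{-3/2}$ on that ball. There $e^{2mU}\le C$, and $v=F-\mathcal T_mF$ is holomorphic. The same inequality, applied to $v$, gives the second bound.
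\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $n=\lceil\frac12\log\tau\rceil$. Take $d=\lceil n^{1/(1+\beta/2)}\rceil$ in case (P). In case (F) take $d=N$ and ignore all primed variables below. In both cases $n^{Cd}=\tau^{o(1)}$.

We split vectors after the $d$-th coordinate, $z=(z^\circ,z')$, and replace $z'$ by $\omega=z'/\sqrt{1-z^\circ\cdot z^\circ}$. For real inputs,
\begin{equation}\label{eq:X}
\omega=\frac{\sigma x'}{\sqrt{1+\sigma^2|x'|^2}},\qquad\sigma x=X:=\frac{(X(z^\circ),\ \omega)}{\sqrt{1-\omega\cdot\omega}} .
\end{equation}
We regard $F(z^\circ,\omega)=g(B\cdot X/\sigma)$ as a function with values in the space $L^2(B')$.

\medskip\noindent\textbf{Step 1: analytic continuation.} Let $s<s'<1$ and $\delta>0$ be small enough for what follows. Let $U(z^\circ)<s'$, and let $\omega$ be complex and finitely supported, with $|\omega|<\delta$. From \eqref{eq:X},
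\[
\mathsf c(X)=\frac{\mathsf c(X(z^\circ))-|\omega|^2}{|1-\omega\cdot\omega|}\ge\cos\frac{\pi s'}2-2\delta^2 .
\]
Let $\tilde X$ be $X$ with its primed part multiplied by $2\varsigma/\sigma$. This changes $\mathsf c$ by at most $C\delta^2$. Moreover $B\cdot X/\sigma=\tilde B\cdot\tilde X$ with $\tilde B=(b/\sigma,\ B'/2\varsigma)$. For any unit vector $e$, Cauchy--Schwarz gives $(\tilde B\cdot e)^2\le|b|^2/\sigma^2+Y^2$, where $Y$ is a centered Gaussian of variance at most $1/4$. We fix $s'-s$ and $\delta$ so small that Lemma~\ref{lem:growth} yields
\[
|F|^2\le\Gamma^2:=5\exp\big(\tfrac12(\kappa(s)+\eps)|b|^2\big)
\]
on this domain. In any finite set of variables, $F$ is holomorphic for each $B'$ and bounded in $L^2(B')$. It is therefore holomorphic as an $L^2(B')$-valued function.

\medskip\noindent\textbf{Step 2: weights for the weak directions.} For $k>d$ define
\[
n_k=n_0+\Big\lceil\frac{1+\beta}2\log\frac kd\Big\rceil,\qquad A'=\delta^{-1}\operatorname{diag}\big(e^{-(1-s)n_k}\big),
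\]
where the constant integer $n_0\ge1$ is chosen so that $A'^2\preceq\frac12$. The assumption $s<\chi$ says that $(1-s)(1+\beta)>1$. Hence $\operatorname{Tr}A'^2\le Cd$.

Let $G$ be the set of inputs with $|x|^2\le C_1n$ and $\sum_{k>d}e^{2sn_k}\sigma^2x_k^2<\delta^2$. The variables $e^{sn_k}x_k$ have variances at most $Cd^{-1-\beta}(k/d)^{-(1-s)(1+\beta)}$, whose sum is $O(d^{-\beta})$. By Gaussian concentration, the second condition fails with probability at most $\exp(-cd^{1+\beta})$. Since $d^{1+\beta}/n\to\infty$, we have $\mu(G^c)\le\tau^{-2}$ if $C_1$ is large.

Let $F_j(z^\circ,\omega)$ be the coefficient of $t^j$ in $F(z^\circ,(t^{n_k}\omega_k)_k)$. It is a polynomial in finitely many $\omega_k$. Cauchy's estimate on the circles $|t|=e^s$ and $|t|=e^{-(1-s)}$ gives, for all $z^\circ$ with $U(z^\circ)<s'$,
\begin{equation}\label{eq:cauchy}
|F_j|\le\Gamma e^{-sj}\ \text{ if }\sum_ke^{2sn_k}|\omega_k|^2<\delta^2,\qquad
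|F_j|\le\Gamma e^{(1-s)j}\ \text{ if }|A'\omega|<1 .
\end{equation}
Under the first condition we also have $|F-\sum_{j\le n}F_j|\le C\Gamma e^{-sn}$. For real arguments this extends to $\omega$ of infinite support, since $F$ is continuous in $\omega\in\ell^2$. By \eqref{eq:X}, the first condition holds on $G$.

\medskip\noindent\textbf{Step 3: the approximation.} Apply Lemma~\ref{lem:head} in the variable $z^\circ$, and put
\[
H=\sum_{j=0}^n\mathcal T_{n-j}F_j,\qquad A=I_d\oplus A'.
\]
If $|Az|<\varrho$, then $|z^\circ|<\varrho$ and $|A'\omega|^2\le|A'z'|^2/(1-|z^\circ|^2)<1$. So $H$ is a holomorphic function of finitely many coordinates of $z$ on $\{|Az|<\varrho\}$. On $G$ we have $|Az|/\varrho\le|z|/\varrho\le1-c/n$. By linearity of $\mathcal T_m$, we may apply the lemma for each fixed $\omega$. With \eqref{eq:cauchy} this gives
\[
|H|\le\Gamma_1:=\Gamma n^{Cd}e^{(1-s)n}\ \text{ on }\{|Az|<\varrho\},\qquad
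|H-F|\le\Gamma n^{Cd}e^{-sn}\ \text{ on }G .
\]
The homogeneous Taylor components of $H$ in $z$ satisfy $|H_k(z)|\le\Gamma_1(|Az|/\varrho)^k$ for all $z$. Those with $k>n^3$ contribute at most $Cn\Gamma_1e^{-cn^2}$ on $G$. Let $h$ be the sum of the $H_k$ with odd $k\le n^3$. Since $F$ is odd and $G$ is symmetric,
\begin{equation}\label{eq:approx}
|h-F|\le\Gamma n^{Cd}e^{-sn}\quad\text{on }G .
\end{equation}

\medskip\noindent\textbf{Step 4: the norm.} Write $H_k(z)=a_k\cdot z^{\otimes k}$ with $a_k$ symmetric, and let $Z$ be a standard complex Gaussian vector. Then $|a_k|^2=\E|H_k(Z)|^2/k!$. For $k\le n^3$ we have $\varrho^{-2k}\le C\varrho^k$. So \eqref{eq:rkhs} gives
\[
\E_{B'}\|h\|_\cH^2\le Cn^3\Gamma_1^2\ \E\,e^{\varrho|AZ|^2}=\frac{Cn^3\Gamma_1^2}{\det(1-\varrho A^2)}\le Cn^3\Gamma_1^2\,n^{3d}e^{2\operatorname{Tr}A'^2}\le\Gamma^2\tau^{1-s+o(1)} .
\]
Outside $G$ we use $|g_B|\le1$ and $|h(x)|^2\le\|h\|_\cH^2\Theta(x,x)\le\|h\|_\cH^2|x|^2$, for each $B'$. This part of $\|g_B-h\|^2$ is at most $C(1+\|h\|_\cH^2)/\tau$. Inserting $h$ into \eqref{eq:cost} and using \eqref{eq:approx}, we find $\E\,\cE_\tau(g_B)\le\Gamma^2\tau^{-s+o(1)}$, uniformly in $b$. \qed

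\section{Lower bound for a single unit}\label{app:lower}

We prove Proposition~\ref{prop:lower}, for $\eps<1$. Now we split off only the first coordinate: $x=(x_1,x')$ and $B=(b,B')$. With probability $\tau^{-u+o(1)}$ we have $0\le b-\sqrt{2u\log\tau}\le1$. We fix such a $b$, and all estimates are uniform in it.

Let $s$ be the maximizer in the definition of $\psi(u)$. Then $s>0$ because $\kappa'(0)=0$. Also $s<1$, in case (F) because $u\kappa'(1)>1$. Put $\vartheta=u\kappa'(s)$. By optimality, either $\vartheta=1$, or else $\vartheta<1$, $s=\chi$ and we are in case (P). Define
\[
v=\frac{b^2}{2\sigma^2},\qquad r=\frac{\pi s}4,\qquad\xi=v\sin2r,\qquad W=v^{-1/2}e^{v\sin^2r-\xi r}.
\]
Then
\begin{equation}\label{eq:sizes}
e^{\pi\xi/2}=\tau^{\vartheta+o(1)},\qquad W^2=\tau^{u\kappa(s)-s\vartheta+o(1)} .
\end{equation}

\subsection{A Fourier functional}

With $p=1/(\sigma^2\lambda_1)$, let
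\[
Lf(x')=-\sigma\int_\R f(\sigma^{-1}\sinh w,\ x')\,\frac d{dw}\Big[\frac{e^{-p\sinh^2w+i\xi w}}{\cosh w}\Big]dw .
\]
Under $\mu$, the variable $w$ has density proportional to $e^{-\frac p2\sinh^2w}\cosh w$. So Cauchy--Schwarz gives
\begin{equation}\label{eq:L2}
\E_{x'}|Lf(x')|^2\le C\xi^2\|f\|^2 .
\end{equation}

\noindent\textbf{Action on the student.} Let $r_1=\frac\pi4(1-\frac\eps2)$. Let $|\Im w|\le r_1$, and let $x'$ be complex with $|x'|\le2\delta$. If $\delta$ is a small constant, then $X=(\sinh w,\sigma x')$ satisfies
\[
\mathsf c(X)\ge\cos(2\Im w)-2\sigma^2|x'|^2\ge c,\qquad\Re(1+X\cdot X)\ge\tfrac12-\sigma^2|x'|^2>0 .
\]
So $z=X/\sqrt{1+X\cdot X}$ is holomorphic in $(w,x')$, and $1-|z|^2=\mathsf c(X)/|1+X\cdot X|\ge ce^{-2|\Re w|}$. Moreover,
\begin{equation}\label{eq:sinh}
\Re\sinh^2(t+iy)=\cos2y\,\sinh^2t-\sin^2y .
\end{equation}
For $h\in\cH$, by \eqref{eq:eval} and \eqref{eq:sinh}, we may shift the contour to $\Im w=r_1$. This gives $|Lh|\le C\xi e^{-r_1\xi}\|h\|_\cH$. By Cauchy's estimate and \eqref{eq:sizes}, on the real ball $|x'|\le\delta$ the function $Lh$ is bounded by $\ell$ and is $\ell$-Lipschitz, where
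\begin{equation}\label{eq:lip}
\ell^2\le\tau^{-\vartheta+\eps/2+o(1)}\|h\|_\cH^2 .
\end{equation}

\noindent\textbf{Action on the teacher.} Integration by parts gives $Lg_B(x')=\sqrt{2/\pi}\,b\,\Psi(B'\cdot x')$, where
\[
\Psi(y)=\int_\R\exp\Big(-\tfrac12\big(\sqrt{2v}\sinh w+y\big)^2-p\sinh^2w+i\xi w\Big)dw .
\]
The function $-v\sinh^2w+i\xi w$ is stationary at $w=ir$. Shift the contour through this point and put $w=ir+t/\sqrt v$. Then
\[
\Psi(y)=We^{-iy\sqrt{2v}\sin r}\,\Phi_v(y),\qquad
\Phi_v(y)\to e^{p\sin^2r-y^2/2}\int_\R e^{-t^2\cos2r-\sqrt2\,yt\cos r}dt
\]
as $v\to\infty$, uniformly for complex $|y|\le2$. This follows by dominated convergence. Indeed, by \eqref{eq:sinh}, the integrand of $\Phi_v$ is at most $C\exp(-V^2\cos2r+CV)$, where $V=\sqrt v\,|\sinh(t/\sqrt v)|\ge|t|$.

The limit has no zeros, and $\Phi_v'$ stays bounded on $[-1,1]$. Hence, for large $\tau$ and $y,\tilde y\in[-1,1]$ with $|y-\tilde y|\le v^{-1/2}$,
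\begin{equation}\label{eq:Psi}
|\Psi(y)|\ge cW,\qquad|\Psi(y)-\Psi(\tilde y)|\ge W(c\sqrt v-C)|y-\tilde y|\ge W|y-\tilde y| .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $h$ be the minimizer in \eqref{eq:cost} for $f=g_B$.

\medskip\noindent\textbf{The case $\vartheta=1$.} The event $\{|x'|\le\delta,\ |B'\cdot x'|\le1\}$ has probability $c_0>0$ jointly over $(B',x')$. So for a set of $B'$ of probability at least $c_0/2$, it has conditional probability at least $c_0/2$. Fix such a $B'$ and integrate $|Lg_B|^2\le2|L(g_B-h)|^2+2|Lh|^2$ over the event. By \eqref{eq:L2}, \eqref{eq:lip} and \eqref{eq:Psi},
\[
cW^2\le C\xi^2\|g_B-h\|^2+2\ell^2\le\tau^{\eps/2+o(1)}\cE_\tau(g_B).
\]
By \eqref{eq:sizes}, $W^2=\tau^{-\psi(u)+o(1)}$, which proves the claim.

\medskip\noindent\textbf{The case $\vartheta<1$.} Let $m=\lceil\tau^{(1-\vartheta)/(1+\beta)}\rceil$, so that $\lambda_m\asymp\tau^{\vartheta-1}$ and $m^{-\beta}\asymp\tau^{-\chi(1-\vartheta)}$. Let $x''$ be $x'$ with the coordinates $k>m$ resampled. With probability tending to one, $|x'-x''|^2\asymp m^{-\beta}$. Given the inputs, $B'\cdot(x'-x'')$ is Gaussian with this variance. So, for suitable constants $c,C$, the event
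\[
|x'|,|x''|\le\delta,\qquad|B'\cdot x'|\le\tfrac12,\qquad cm^{-\beta/2}\le|B'\cdot(x'-x'')|\le Cm^{-\beta/2}
\]
has joint probability at least some $c_0>0$ for all large $\tau$. Fix $B'$ as in the first case.

Compose $Lh$ with the projection onto the ball $|x'|\le\delta$. The resulting function $\Lambda$ is $\ell$-Lipschitz. The Gaussian Poincar\'e inequality in the coordinates $k>m$ gives $\E|\Lambda(x')-\Lambda(x'')|^2\le4\lambda_m\ell^2$. Now integrate $|Lg_B(x')-Lg_B(x'')|^2$ over the event. By \eqref{eq:L2}, \eqref{eq:lip} and \eqref{eq:Psi},
\[
cW^2m^{-\beta}\le C\xi^2\|g_B-h\|^2+C\lambda_m\ell^2\le\tau^{\eps/2+o(1)}\cE_\tau(g_B).
\]
Since $s=\chi$, we have $W^2m^{-\beta}=\tau^{u\kappa(\chi)-\chi+o(1)}=\tau^{-\psi(u)+o(1)}$. \qed

\section{Sum over hidden units}\label{app:total}

We prove Proposition~\ref{prop:total}.

\medskip\noindent\textbf{Upper bound.} We have $\cE_\tau(r_0)\le2\cE_\tau(f_{J(0)})+2\cE_\tau(\zeta)$. In both networks the units are independent and symmetric in law, so cross terms have mean zero. Fix $0<s<\chi$ and a small $\eps>0$.

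For the student, use Proposition~\ref{prop:upper} with $\varsigma=\sigma$ and average over $b\sim\mathcal N(0,\sigma^2I_d)$. Since $\sigma^2(\kappa(s)+\eps)<1$, this gives $\E\,\cE_\tau(f_{J(0)})\le C^d\tau^{-s+\eps}=\tau^{-s+\eps+o(1)}$.

For the teacher, $b\sim\mathcal N(0,I_d)$, and $\E\,e^{(1-\eps)|b|^2/2}=\eps^{-d/2}=\tau^{o(1)}$ for every fixed $\eps$. Let $a<\infty$. By Markov's inequality and a union bound, all $M$ units satisfy $|b|^2\le2(a+\eps)\log\tau$ with probability tending to one. Let $\tilde\zeta$ be the teacher with any other units deleted. The deletion preserves the symmetry, so
\[
\E\,\cE_\tau(\tilde\zeta)\le\tau^{-s+\eps+(a+\eps)(\kappa(s)-1+2\eps)_++o(1)} .
\]
If $a=\infty$, take $s$ with $\kappa(s)+2\eps<1$ and delete nothing, which gives the bound $\tau^{-s+\eps+o(1)}$. Apply Markov's inequality, let $\eps\to0$, and optimize over $s$. We obtain $\cE_\tau(r_0)\le\tau^{-\gamma+o(1)}$ in probability.

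\medskip\noindent\textbf{Lower bound.} Fix $u\in(0,a)$ as in Proposition~\ref{prop:lower}, and let $\eps<a-u$ and $q=\tau^{-\psi(u)-\eps}$. The number $n$ of teacher units with $\cE_\tau(g_B)\ge q$ is binomial. With probability tending to one, $n\ge\frac12M\tau^{-u-\eps}\to\infty$.

Condition on everything except the signs $\pm B$ of these $n$ units. Then
\[
Y:=(1+\tau\Theta)^{-1/2}r_0=y_0+\sum_{i=1}^n\pm y_i,\qquad\|y_i\|^2\ge q/M,
\]
with independent fair signs, and $\cE_\tau(r_0)=\|Y\|^2$. We use the classical Fourier bound for small-ball probabilities. Let $\mathcal G$ be an isonormal Gaussian process on $L^2(\mu)$, let $Z\sim\mathcal N(0,1)$, and let $\rho^2=\tau^{-\eps}nq/M$. By H\"older's inequality,
\[
\E\,e^{-\|Y\|^2/2\rho^2}=\E\,e^{i\mathcal G(Y)/\rho}\le\E\prod_{i=1}^n\Big|\cos\frac{\mathcal G(y_i)}\rho\Big|\le\max_i\E\Big|\cos\frac{\|y_i\|Z}\rho\Big|^n\le\frac C{\sqrt n}\Big(1+\rho\sqrt{M/q}\Big).
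\]
The last step uses $\int_0^\pi|\cos|^n\le C/\sqrt n$, and the fact that $\alpha Z$ modulo $\pi$ has density at most $C(1+1/\alpha)$. The right side tends to zero. Hence $\cE_\tau(r_0)\ge\rho^2\ge\frac12\tau^{-u-\psi(u)-3\eps}$ with probability tending to one.

Now use \eqref{eq:minimax}. In case (F), the restriction $u>2\sigma^2/\pi$ does not change the infimum. Indeed, for $u\le2\sigma^2/\pi$ we have $u+\psi(u)=1-u(\sigma^{-2}-1)$, which is decreasing. \qed

\section{Stochastic gradient descent at finite width}\label{app:sgd}

We prove Theorem~\ref{thm:joint}.

\subsection{Preparation}

Let $\Delta_t=J(t)-J(0)$, which lies in $(\ell^2)^K$. Let $\phi_\Delta(x)$ be the gradient of $f_J(x)$ at $J=J(0)+\Delta$, and let $S_\Delta v=\langle\phi_\Delta(\cdot),v\rangle\in L^2(\mu)$. Since $|g'|,|g''|\le1$, we have $|\phi_\Delta(x)|\le|x|$ and $\|S_\Delta\|\le1$, and also
\begin{equation}\label{eq:taylor}
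\|S_\Delta-S_0\|\le\frac{C|\Delta|}{\sqrt K},\qquad
\|f_{J(0)+\Delta+v}-f_{J(0)+\Delta}-S_\Delta v\|\le\frac{C|v|^2}{\sqrt K}.
\end{equation}
Put $S=S_0$ and $\hat\Theta=SS^*$. This operator is an average of $K$ independent terms with mean $\Theta$, and $\E\|\hat\Theta-\Theta\|_{\rm HS}^2\le1/K$. So $\|\hat\Theta-\Theta\|\le\tau^{-1.4}$ with probability tending to one. In that event, for every $\tau'\le\tau^{1.3}$,
\[
\hat\cE_{\tau'}:=\langle r_0,(1+\tau'\hat\Theta)^{-1}r_0\rangle=\min_v\big\{\|r_0+Sv\|^2+|v|^2/\tau'\big\}
\]
is within a factor $2$ of $\cE_{\tau'}(r_0)$.

We have $0<\gamma<1$. Moreover, the maximizers in \eqref{eq:gamma} stay below some $\bar s<1$ when $a$ is replaced by $a/(1+\eps')$ with $\eps'$ small. In case (P) one can take $\bar s=\chi$. In case (F) this follows from $\kappa(1)>1$ and $a\kappa'(1)>1$. Consequently,
\[
(1+\eps')\,\gamma\Big(\frac a{1+\eps'}\Big)\le\gamma+\bar s\eps' .
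\]
Fix a small $\eps>0$, and put
\[
\eps'=\frac{4\eps}{1-\bar s},\qquad\tau'=\tau^{1+\eps'},\qquad q=\tau^{-\gamma+\eps},\qquad R^2=\tau^{1-\gamma+2\eps}.
\]
By Proposition~\ref{prop:total}, applied at $\tau$ and at $\tau'$, with probability tending to one
\begin{equation}\label{eq:good}
\hat\cE_\tau\le q,\qquad\hat\cE_{\tau'}\ge\tau^{-\gamma-\bar s\eps'-\eps}.
\end{equation}
We condition on a teacher and an initialization that satisfy \eqref{eq:good}.

Choose $C_0$ so that $\mu(|x|^2>C_0\log T)\le T^{-20}$. We modify \eqref{eq:sgd} by skipping all such inputs, which changes the run with probability at most $T^{-19}$. The update becomes
\[
\Delta_{t+1}=\Delta_t-\eta G_t,\qquad G_t=\mathbf 1\{|x_t|^2\le C_0\log T\}\,r_t(x_t)\,\phi_{\Delta_t}(x_t).
\]
Let $\nu$ be the first time at which $|\Delta_t|>R$, and let $\rho_t=r_0+S\Delta_t$. Since $\|r_0\|^2\le(1+\tau)q$, we have for $t<\nu$
\begin{equation}\label{eq:lin}
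\|r_t\|\le CR,\qquad\|r_t-\rho_t\|\le CR^2\tau^{-3/2}.
\end{equation}

\subsection{Distance from initialization}

Let $v_*$ attain $\hat\cE_\tau$, so that $|v_*|^2\le\tau q$ and $\|r_0+Sv_*\|^2\le q$. For $t<\nu$, two applications of \eqref{eq:taylor} give $S_{\Delta_t}(\Delta_t-v_*)=r_t-e_t$ with $\|e_t\|^2\le2q+CR^4/K\le Cq$. For large $T$ we have $\eta|x_t|^2\le1$ at every step that is not skipped. At such a step, with all functions evaluated at $x_t$,
\[
|\Delta_{t+1}-v_*|^2-|\Delta_t-v_*|^2\le-2\eta\,r_t(r_t-e_t)+\eta\,r_t^2\le\eta\,e_t^2 .
\]
Hence $\E|\Delta_{T\wedge\nu}-v_*|^2\le C\tau q$, and $\PP(\nu\le T)\le C\tau q/R^2=C\tau^{-\eps}$.

\subsection{Lower bound on the generalization error}

If $\nu>T$, then $\hat\cE_{\tau'}\le\|\rho_T\|^2+R^2/\tau'$, and $R^2/\tau'=\tau^{-\gamma-\bar s\eps'-2\eps}$. By \eqref{eq:good} and \eqref{eq:lin}, it follows that
\[
\epsilon_g(T)\ge c\,\tau^{-\gamma-\bar s\eps'-\eps}.
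\]

\subsection{Upper bound on the generalization error}

Let $\E_t$ denote the average over $x_t$. For $t<\nu$, \eqref{eq:taylor} and \eqref{eq:lin} give $\E_tG_t=S^*\rho_t+w_t$ with $|w_t|\le CR^2\tau^{-3/2}$. Here the skipped inputs contribute at most $CT^{-5}\|r_t\|$. With $D=1-\eta\hat\Theta$, we obtain
\begin{equation}\label{eq:duhamel}
\rho_t=D^tr_0-\eta\sum_{j<t}D^{t-1-j}Sw_j-\eta\sum_{j<t}D^{t-1-j}S(G_j-\E_jG_j).
\end{equation}
For $0\le y\le1$ we have $(1-\eta y)^{2t}\le(1+\eta ty)^{-1}$. Since $0\preceq\hat\Theta\preceq1$, it follows for $t\le T$ that
\[
\|D^tS\|^2\le\frac1{1+\eta t},\qquad\|D^tr_0\|^2\le\frac{1+\tau}{1+\eta t}\,\hat\cE_\tau .
\]
For $t<\nu$, the first sum in \eqref{eq:duhamel} therefore has squared norm at most $C\tau\cdot R^4\tau^{-3}\le Cq$, provided that $3\eps\le\gamma$. The terms of the second sum, multiplied by $\mathbf 1\{j<\nu\}$, are martingale differences, and $\E_j|G_j|^2\le C_0\log T\,\|r_j\|^2$. So $L_t=\E[\|r_t\|^2\mathbf 1\{t<\nu\}]$ satisfies
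\[
L_t\le\frac{C\tau q}{1+\eta t}+C\eta^2\log T\sum_{j<t}\frac{L_j}{1+\eta(t-j)} .
\]
Furthermore,
\[
\eta\sum_{j<t}\frac1{(1+\eta j)(1+\eta(t-j))}\le\frac{C\log\tau}{1+\eta t},
\]
and $\eta\log T\log\tau\to0$ by \eqref{eq:regime}. Induction on $t$ gives $L_t\le C\tau q/(1+\eta t)$, and in particular $L_T\le Cq$. By Markov's inequality, $\epsilon_g(T)\le\tau^{-\gamma+2\eps}$ with probability tending to one.

Since $\eps$ is arbitrarily small, the two bounds prove Theorem~\ref{thm:joint}. \qed

\end{document}
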